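# Learning Unions of Integer Hypercubes in Time Subexponential in the Dimension

Claude

*Autonomous unpublished manuscript*

**(with an Application to Monadic Decomposition)**

**Abstract.** We consider exact learning of a union of $n$ axis-aligned hypercubes in $\mathbb Z^d$ whose corners have $b$-bit coordinates. Markgraf, Stan and Lin solve this problem with membership and equivalence queries in $(2n)^d$ iterations, which is polynomial for each fixed $d$. We give a deterministic algorithm with total running time
$$(nb)^{O(1)}\cdot 2^{O(\sqrt{d\log(nd)})},$$
where all hidden constants are absolute. It asks equivalence queries only, and all its hypotheses are unions of hypercubes. The problem is therefore solvable in polynomial time whenever the dimension is logarithmic in the size of the target. By a known lower bound for DNF formulas, the exponent cannot in general be improved by more than a constant factor for learners of this kind. The result extends to infinite hypercubes and to polyhedra with known slopes, and it applies to monadic decomposition in integer linear arithmetic.

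## 1 Introduction

In verification one often needs a formula describing an unknown set of integer vectors, such as an invariant or a winning region. Finding the formula may be hard even when a solver can check any candidate and point to a vector on which it is wrong. Angluin's *exact learning* [1] models this situation. The learner submits a hypothesis in an *equivalence query*, and receives either a confirmation or a counterexample. A *minimally adequate teacher* also answers *membership queries* about single points.

This paper concerns targets that are unions of $n$ possibly overlapping axis-aligned hypercubes (*cubes*) in $\mathbb Z^d$, with $b$-bit corners. Markgraf, Stan and Lin [14, Theorem 1] learn them from a minimally adequate teacher, using unions of cubes as hypotheses. Their algorithm runs for at most $(2n)^d$ iterations, each with one equivalence query and a linear number of membership queries.

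Other algorithms are known for constant dimension. Bshouty, Goldberg, Goldman and Mathias [6] need only $O(nd)$ counterexamples when membership queries are available, and they also give an algorithm with equivalence queries alone; see also Chen and Homer [7]. Maass and Warmuth [13] use $O(ndb)$ equivalence queries with threshold hypotheses. In all these works, the degree of the polynomial bounding the running time grows with $d$. Splitting intervals into dyadic pieces gives time $n^{O(1)}b^{O(d)}$ (Example 1), which has the same defect with respect to $b$. In growing dimension, Beimel and Kushilevitz [4] handle special cases, such as disjoint cubes or $O(\log d)$ cubes, and Atıcı and Servedio [2] study approximate learning under the uniform distribution.

Unions of cubes inside $\{0,1\}^d$ are DNF formulas. Hellerstein, Kletenik, Sellie and Servedio [11] learn them from equivalence queries with DNF hypotheses in time $2^{O(\sqrt{d\log n}\,\log d)}$. For polynomial $n$ they prove a lower bound of $2^{\Omega(\sqrt{d\log d})}$, which other kinds of hypotheses can circumvent [12]. The usual Boolean encodings do not carry their upper bound over to integer cubes. One variable per face gives up to $2nd$ variables, and binary notation gives about $db$ variables and up to $nb^{\Theta(d)}$ terms.

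**Contributions.** We learn arbitrary finite unions of cubes in deterministic time $(nb)^{O(1)}2^{O(\sqrt{d\log(nd)})}$ (Theorem 1). The hypothesis class is that of [14], and the main theorem of that paper is improved in three ways.

- The dependence on $d$ becomes subexponential. For every fixed $\eta\in(0,1)$, the time is at most $2^{\eta d}\,\mathrm{size}(X)^{O(1/\eta)}$, where $X$ is the target.
- Polynomial time holds for $d=O(\log \mathrm{size}(X))$, instead of $d=O(1)$.
- Membership queries are not needed.

The exponent matches the lower bound of [11], which already holds for corners in $\{0,1\}$. The improvement is asymptotic: our constants are large, and the earlier algorithms remain preferable in small dimension.

The proof reduces learning to a prediction problem on the sequence of positive counterexamples. Its main step (Lemma 1) replaces a block of $g$ coordinates of $g$ bits by coordinates of $O(\log g)$ bits, at the price of one factor $g^{O(1)}$ for the whole block. Repeating this step removes the large numbers. A second step (Lemma 3) divides the dimension by a constant.

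Several ingredients have precedents. Refining a grid by halving intervals appears in [6]. Finding a time scale at which the past resembles the future is the principle of selective prediction [9,15]. Covering most coordinates by a few sampled vectors, and treating the rest as a small set, follows protocols for set disjointness [3,10], most closely that of Bottesch, Gavinsky and Klauck [5]. We remove randomness by two-point sampling [8].

**Organization.** Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 treats infinite cubes and other slopes. Section 5 gives the application to monadic decomposition, and Section 6 concludes. One lemma is proved in Appendix A.

## 2 Preliminaries

Intervals $[a,a']$ of coordinates or positions consist of integers, and logarithms are in base 2. The $i$-th coordinate of a vector $v$ is $v[i]$. Vectors are ordered component-wise, and the *join* of several vectors is their component-wise maximum.

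**Hypercubes.** A cube is a set $\mathrm{Cube}(\underline v,\overline v)=\{v\in\mathbb Z^d\mid \underline v\le v\le\overline v\}$. For the analysis we fix any representation of the target,
$$X=\bigcup_{j=1}^n \mathrm{Cube}(\underline v_j,\overline v_j),$$
and an integer $b$ such that all corner coordinates have absolute value less than $2^b$. We may assume $n,b\ge2$. As in [14], $\mathrm{size}(X)$ is the total binary length of the corners in a shortest representation. For that representation we can take $nd$ and $b$ to be $O(\mathrm{size}(X))$.

**Learning model.** An *equivalence oracle* $\Psi_X$ takes a finite union of cubes $H$, given as a list. It returns $\top$ if $H=X$, and otherwise an arbitrary point of $H\Delta X$. This counterexample is *positive* if it lies in $X$ and *negative* otherwise. The learner is given $d$, but not $n$ or $b$. Its running time includes writing down the hypotheses, so it bounds both their number and their size.

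## 3 Learning with equivalence queries

We first define an auxiliary procedure that guesses corners, and show that it suffices for learning. We then construct it in two steps.

### 3.1 Corner predictors

A *domain* is a product $\Omega=[1,R_1]\times\dots\times[1,R_D]$. For a finite sequence $\sigma=x_1x_2\dots$ over $\Omega$ and $\theta\in\Omega$, let $\#_\theta(\sigma)$ be the number of positions $\tau$ with $x_\tau\le\theta$.

**Definition 1 (Predictor).** A *predictor* on $\Omega$ is a procedure $\mathcal A$ that maps each finite sequence over $\Omega$ to a list of points of $\Omega$. It *catches* $\theta$ on $\sigma$ if
$$x_\tau\le u\le\theta\quad\text{for some }\tau\le|\sigma|\text{ and some }u\in\mathcal A(x_1\dots x_{\tau-1}).$$
Otherwise $\theta$ *escapes* $\mathcal A$ on $\sigma$. We call $\mathcal A$ an *$(\varepsilon,W)$-predictor* if all its lists have length at most $W$, and
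$$\#_\theta(\sigma)\le\varepsilon|\sigma|+W\quad\text{whenever }\theta\text{ escapes }\mathcal A\text{ on }\sigma .$$

Intuitively, if many points lie below an unknown corner $\theta$, the predictor must at some moment propose a corner that covers the next point without overshooting $\theta$. The other points of the sequence are arbitrary.

An $(\varepsilon,W)$-predictor remains one if $\varepsilon$ or $W$ is increased. There are two trivial predictors. Listing all of $\Omega$ gives an $(\varepsilon,|\Omega|)$-predictor for every $\varepsilon>0$. The empty list gives an $(\varepsilon,0)$-predictor for every $\varepsilon\ge1$.

**Example 1.** On $[1,2^h]^D$, list all vectors obtained from an earlier point by rounding each coordinate up to a multiple of one of $1,2,\dots,2^h$. The points below $\theta$ fall into at most $h^D$ products of dyadic intervals, and $\theta$ is caught once two points fall into the same product. For integral $1/\varepsilon$, restarting every $h^D/\varepsilon$ points gives an $(\varepsilon,(h+1)^{2D}/\varepsilon)$-predictor.

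### 3.2 Elimination algorithm

Put $R=2^{b+1}$. For $v\in\mathbb Z^d$ and $u\in[1,R]^{2d}$, define
$$\hat v=(v,-v)+(2^b,\dots,2^b),\qquad C(u)=\{v\in\mathbb Z^d\mid \hat v\le u\}.$$
Each $C(u)$ is a cube or is empty. The $j$-th target cube is $C(\theta_j)$ for some $\theta_j\in[1,R-1]^{2d}$, and $\hat v\in[1,R]^{2d}$ for all $v\in X$. The learner proposes the union of those predicted cubes that no negative counterexample has refuted.

**Algorithm 1.** Learning with a predictor $\mathcal A$ on $[1,R]^{2d}$.

1. Let $\sigma$ be the empty sequence and $Z\gets\emptyset$.
2. Let $H\gets\bigcup\{C(u)\mid u\in\mathcal A(\sigma),\ C(u)\cap Z=\emptyset\}$ and $v\gets\Psi_X(H)$.
3. If $v=\top$, return $H$.
4. If $v\in H$, add $v$ to $Z$. Otherwise append $\hat v$ to $\sigma$. Go to step 2.

**Proposition 1.** *With a $(\frac1{2n},W)$-predictor, Algorithm 1 returns $X$ after at most $(2nW+1)(W+1)$ queries, each a union of at most $W$ cubes.*

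*Proof.* The set $Z$ is always disjoint from $X$. If $u\le\theta_j$, then $C(u)\subseteq X$, so $C(u)\subseteq H$ whenever $u$ is listed. A positive counterexample $v$ lies outside $H$, so no listed $u$ satisfies $\hat v\le u\le\theta_j$. Hence every $\theta_j$ escapes $\mathcal A$ on $\sigma$ throughout the run. Each point of $\sigma$ lies below some $\theta_j$, so
$$|\sigma|\le\sum_{j=1}^n\#_{\theta_j}(\sigma)\le|\sigma|/2+nW,$$
that is, $|\sigma|\le2nW$. While $\sigma$ is unchanged, each negative counterexample removes at least one of at most $W$ listed cubes. Thus at most $W+1$ queries are made for each value of $\sigma$. ∎

### 3.3 Reducing the numbers

We partition the range of a coordinate into a few intervals, and replace each value by the index of its interval. This loses relevant information only for points in the interval that straddles $\theta[i]$. We keep that interval sparsely visited most of the time, by splitting every frequently visited interval. If many points below $\theta$ are nevertheless lost, they are unusually dense in a short subsequence. There we can recurse with a larger density parameter.

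**Lemma 1 (Coarsening).** *Let $g\ge8$ be an integer. Let $K$ be a set of at most $g$ coordinates of $\Omega$, with $R_i\le2^g$ for all $i\in K$. Let $\Omega'$ be obtained from $\Omega$ by replacing $R_i$ with $g^7$ for all $i\in K$. Let $0<\varepsilon<1$ and $A\ge1$.*

*If $\Omega'$ has a $(\delta,A\delta^{-9})$-predictor $\mathcal B_\delta$ whenever $\varepsilon/2\le\delta<1$, then $\Omega$ has a $(\delta,g^9A\delta^{-9})$-predictor $\mathcal A_\delta$ for every $\delta\ge\varepsilon$.*

*Proof.* We use induction on the least $k\ge0$ with $g^k\delta\ge1$. For $\delta\ge1$, take the empty list. For $\delta<1$, put
$$w=A\delta^{-9}\ge1,\qquad T=\lceil g^4w/\delta\rceil .$$
By induction $\mathcal A_{g\delta}$ is a $(g\delta,w)$-predictor. By assumption $\mathcal B_{\delta/2}$ is a $(\delta/2,512w)$-predictor.

*Construction.* Cut the sequence into *epochs* of $T$ consecutive points, and group these into *rounds* of $g^4$ consecutive epochs. The last epoch and the last round may be incomplete.

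For each $i\in K$, maintain a partition of $[1,R_i]$ into intervals, called *cells*, which is fixed during an epoch. Each round starts with a single cell. A cell of coordinate $i$ is *heavy* in an epoch if it contains $x[i]$ for more than $T/g^3$ points $x$ of that epoch. Between two epochs of a round, split each heavy cell with at least two elements into two intervals whose sizes differ by at most one. A coordinate has at most $g^3$ heavy cells in an epoch, so it never has more than $1+(g^4-1)g^3\le g^7$ cells.

Number the cells of each coordinate from left to right, starting at 1. For $x\in\Omega$, let $x'\in\Omega'$ be obtained by replacing $x[i]$ with the number of its cell, for each $i\in K$.

Let $\rho$ be the part already seen of the epoch to which the next point belongs. The predictor $\mathcal A_\delta$ concatenates the following lists:

- **(a)** the list $\mathcal A_{g\delta}(\rho)$;
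- **(b)** for each $i\in K$ and each cell $c$ of coordinate $i$, the list of $\mathcal A_{g\delta}$ on the subsequence of $\rho$ with $x[i]\in c$;
- **(c)** the list of $\mathcal B_{\delta/2}$ on the image of $\rho$ under $x\mapsto x'$, translated back to $\Omega$ by replacing each cell number with the right endpoint of that cell (or with $R_i$ if there is no such cell).

The total length is at most $w+g^8w+512w\le g^9w$.

*Analysis.* Suppose that $\theta$ escapes $\mathcal A_\delta$ on $\sigma$. A cell of coordinate $i\in K$ is a *boundary cell* if it contains both $\theta[i]$ and $\theta[i]+1$. Each coordinate has at most one in an epoch. Call an epoch *bad* if some boundary cell is heavy in it, and *good* otherwise.

Within a round, the boundary cells of a coordinate are nested. The $k$-th time such a cell is heavy, it has been halved $k-1$ times, so its size is between $2$ and $2^{g-k+1}$. Thus $k\le g$, and a round has at most $g^2$ bad epochs. By (a), $\theta$ escapes $\mathcal A_{g\delta}$ on each epoch. A bad epoch therefore has at most $g\delta T+w$ points below $\theta$.

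Now consider a good epoch. By (b), $\theta$ escapes $\mathcal A_{g\delta}$ on the subsequence of each boundary cell, which has length at most $T/g^3$. The number of points below $\theta$ with some coordinate in a boundary cell is thus at most
$$g\,(g\delta T/g^3+w)=\delta T/g+gw .$$

For the remaining points, let $\theta'[i]$ be the number of cells contained in $[1,\theta[i]]$ if $i\in K$, and let $\theta'[i]=\theta[i]$ otherwise. Every $x\le\theta$ with no coordinate in a boundary cell satisfies $x'\le\theta'$. If such a point exists, then $\theta'\in\Omega'$. Moreover, $x'\le u'\le\theta'$ implies $x\le u\le\theta$ for the translation $u$ of $u'$. So by (c), $\theta'$ escapes $\mathcal B_{\delta/2}$ on the image of the epoch. There are therefore at most $\delta T/2+512w$ remaining points below $\theta$.

Summing over epochs, the number of points below $\theta$ in any round is at most
$$g^2(g\delta T+w)+g^4\Big(\frac{\delta T}2+\frac{\delta T}g+(512+g)w\Big)\le g^4\Big(\frac34\delta T+(513+g)w\Big)\le g^4\delta T .$$
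Here we used $g\ge8$, $513+g\le g^4/4$ and $g^4w\le\delta T$. A complete round has length $g^4T$, so the complete rounds contribute at most $\delta|\sigma|$. An incomplete round contributes at most $g^4\delta T\le g^4(g^4w+1)\le g^9w$. ∎

The lemma costs $9\log g$ in the exponent for $g$ coordinates. This is small enough to be repeated until the numbers have constant size.

**Proposition 2.** *Let $h\ge1$ be an integer, $R\le2^h$ and $0<\varepsilon<1$. Then $[1,R]^D$ has an $(\varepsilon,\,2^{130D}h^{63}\varepsilon^{-9})$-predictor.*

*Proof.* Let $g_0=h$ and $R^{(0)}=R$. While $g_j>128$, let $R^{(j+1)}=g_j^7$ and $g_{j+1}=\lceil7\log g_j\rceil$. Then $R^{(j)}\le2^{g_j}$ for all $j$. For $g\ge128$ we have $7\log g+1\le g^{6/7}\le g/2$. So the process stops at some index $J$, and
$$\sum_{j<J}\log g_j\le7\log h,\qquad\sum_{j<J}\frac{\log g_j}{g_j}\le\sum_{k\ge7}k2^{-k}=\frac18 .$$

Listing all of $[1,R^{(J)}]^D$ gives a $(\delta,2^{128D}\delta^{-9})$-predictor for all $0<\delta<1$. For $j=J-1,\dots,0$, we pass from $[1,R^{(j+1)}]^D$ to $[1,R^{(j)}]^D$ by applying Lemma 1 with $g=g_j$ to $\lceil D/g_j\rceil$ blocks of coordinates in turn. We obtain $(\delta,A\delta^{-9})$-predictors on $[1,R]^D$ for all $0<\delta<1$, where
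$$\log A\le128D+9\sum_{j<J}\Big(\frac D{g_j}+1\Big)\log g_j\le130D+63\log h .\qquad∎$$

Propositions 1 and 2 already give a learner with $2^{O(d)}(nb)^{O(1)}$ queries.

### 3.4 Reducing the dimension

Write $\mathrm{Exc}(x,a)=\{i\mid x[i]>a[i]\}$. We look for a vector $a\le\theta$, built from earlier points, such that $\mathrm{Exc}(x,a)$ is small for many later points $x\le\theta$. The other coordinates of these points then need no further prediction.

Let $R$, $t$ and $1/\varepsilon$ be integers, all at least 2. Put
$$L=t\lceil\log R\rceil,\qquad q=16t^2DR/\varepsilon,\qquad N=2^Lm/\varepsilon,\tag{1}$$
where $m\ge q$ is an integer.

**Definition 2 (Anchor).** A *code* is a tuple $(s,p,\alpha,\beta,j_1,\dots,j_t)$ with $s\in[1,N]$, $p\in[1,2N]$, $\alpha,\beta\in[0,p-1]$ and $j_1,\dots,j_t\in[0,q-1]$. Its *anchor*, in a sequence over $[1,R]^D$ of length at least $s-1$, is the join of the points at the positions
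$$s-1-\big((\alpha+j_k\beta)\bmod p\big),\qquad k\in[1,t].$$
Positions less than 1 are ignored, and the empty join is $(1,\dots,1)$.

There are at most $8N^4q^t$ codes, and an anchor depends only on points before position $s$. The next lemma is proved in Appendix A.

**Lemma 2 (Good anchors).** *Let $\sigma$ be a sequence over $[1,R]^D$ with $|\sigma|\le N$ and $\#_\theta(\sigma)\ge\varepsilon N$. Then there are an integer $\mu\ge m$ and a code with $s\le|\sigma|$ and anchor $a\le\theta$, such that at least $\mu/2$ positions $\tau\in[s,s+4\mu/\varepsilon-1]$ of $\sigma$ satisfy*
$$x_\tau\le\theta\quad\text{and}\quad|\mathrm{Exc}(x_\tau,a)|\le50D/t .$$

**Lemma 3 (Dimension reduction).** *Let $D$ and $r$ be powers of two with $64r\le D$, and let $R,1/\varepsilon\ge2$ and $W'\ge1$ be integers. If $[1,R]^{D/64}$ has an $(\varepsilon/16,W')$-predictor $\mathcal B$, then $[1,R]^D$ has an $(\varepsilon,W)$-predictor for an integer $W$ with*
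$$\log W\le5\log W'+O\Big(r+\frac Dr\log\frac{DR}\varepsilon\Big).$$

*Proof.* Divide the coordinates into $64r$ groups of equal size. A *pattern* is a union of $r$ groups, so it has $D/64$ coordinates. There are $F=\binom{64r}r\le2^{8r}$ patterns, which we order arbitrarily. Every set of at most $r$ coordinates is contained in a pattern. Use the parameters (1) with $t=50D/r$ and $m=qFW'$.

*Construction.* Cut the sequence into rounds of $N$ points, and number positions within each round. Suppose that the next point has position $\tau$. For each code with $s\le\tau$, compute its anchor $a$ in the current round, and do the following for each pattern $B$.

1. Take the points $x$ at positions $s,\dots,\tau-1$ for which $B$ is the first pattern containing $\mathrm{Exc}(x,a)$.
2. Run $\mathcal B$ on the sequence of their restrictions to $B$.
3. Extend each returned vector by the coordinates of $a$ outside $B$, and list the result.

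The list has length at most $W=8N^4q^tFW'$, and
$$\log W=5\log W'+5\log F+4L+(t+4)\log q+4\log(1/\varepsilon)+3 .$$
Since $t\le50D$, we have $\log q=O(\log(DR/\varepsilon))$, so this is within the stated bound.

*Analysis.* Suppose that $\theta$ escapes and that some round contains at least $\varepsilon N$ points below $\theta$. Take the code, anchor $a$ and integer $\mu$ given by Lemma 2 for this round. Let $\sigma_B$ be the sequence of restrictions that this code assigns to pattern $B$, from positions in $[s,s+4\mu/\varepsilon-1]$. Each position is assigned to at most one pattern, so $\sum_B|\sigma_B|\le4\mu/\varepsilon$.

A point $x$ assigned to $B$ satisfies $x[i]\le a[i]\le\theta[i]$ for all $i\notin B$. So if $\mathcal B$ caught $\theta|_B$ on $\sigma_B$, our predictor would catch $\theta$. Hence $\theta|_B$ escapes $\mathcal B$ on $\sigma_B$. Since $50D/t=r$, every position supplied by Lemma 2 is assigned to some pattern. Therefore
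$$\frac\mu2\le\sum_B\#_{\theta|_B}(\sigma_B)\le\frac\varepsilon{16}\cdot\frac{4\mu}\varepsilon+FW'=\frac\mu4+\frac mq<\frac\mu2,$$
a contradiction. So every round has fewer than $\varepsilon N$ points below $\theta$, and $\#_\theta(\sigma)\le\varepsilon|\sigma|+\varepsilon N\le\varepsilon|\sigma|+W$. ∎

### 3.5 Complexity

We apply Lemma 3 until the dimension is small enough for Proposition 2.

**Lemma 4.** *Let $R,1/\varepsilon\ge2$ be integers and $\ell=\lceil\log(2DR/\varepsilon)\rceil$. Then $[1,R]^D$ has an $(\varepsilon,W)$-predictor with $\log W=O(\ell+\sqrt{D\ell})$.*

*Proof.* If $D\le\ell$, use Proposition 2 with $h=\ell$. Otherwise, pad all points and $\theta$ with coordinates equal to 1, so that the dimension becomes a power of two less than $2D$. These coordinates are dropped from the output.

Keep $R$ and $\ell$ fixed. It suffices to prove the following for an absolute constant $c$:

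> If $k\ge\ell$ is a power of two, $1/\delta\ge2$ is an integer and $kR/\delta\le2^\ell$, then $[1,R]^k$ has a $(\delta,W)$-predictor for an integer $W$ with $\log W\le c\sqrt{k\ell}$.

We use induction on $k$. If $k\le64^2\ell$, Proposition 2 with $h=\ell$ gives
$$\log W\le130k+63\log\ell+9\ell\le202k\le202\cdot64\sqrt{k\ell}.$$
Otherwise let $r$ be the power of two with $\sqrt{k\ell}/2<r\le\sqrt{k\ell}$. Then $64r\le k$, and the induction hypothesis applies to $k/64$ and $\delta/16$. Lemma 3 gives
$$\log W\le5c\sqrt{k\ell/64}+O(r+k\ell/r)=\tfrac58c\sqrt{k\ell}+O(\sqrt{k\ell}).$$
The hidden constant does not depend on $c$, so this is at most $c\sqrt{k\ell}$ when $c$ is large enough. ∎

Two more applications of Lemma 1 take the bit length out of the square root.

**Proposition 3.** *Let $h\ge1$ and $1/\varepsilon\ge2$ be integers. Then $[1,2^h]^D$ has an $(\varepsilon,W)$-predictor with*
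$$W\le(h/\varepsilon)^{O(1)}\,2^{O(\sqrt{D\log(D/\varepsilon)})}.$$
*Its list on $\sigma$ can be computed in time polynomial in $W$, $D$, $h$ and $|\sigma|$.*

*Proof.* If $h\ge2^D$, Proposition 2 gives $W\le h^{193}\varepsilon^{-9}$. Otherwise put $g_1=\max(8,D,h)\le2^{D+3}$ and $g_2=7(D+3)$, so that $g_1^7\le2^{g_2}$. By Lemma 4, the domain $[1,g_2^7]^D$ has an $(\varepsilon/4,A)$-predictor with
$$\log A=O\big(\log(D/\varepsilon)+\sqrt{D\log(D/\varepsilon)}\big).$$
This is also a $(\delta,A\delta^{-9})$-predictor whenever $\varepsilon/4\le\delta<1$.

Lemma 1 with $K=[1,D]$ and $g=g_2$ gives predictors on $[1,g_1^7]^D$ for all $\delta\ge\varepsilon/2$. A second application, with $g=g_1$, gives an $(\varepsilon,W)$-predictor on $[1,2^h]^D$ with $W=(g_1g_2)^9A\varepsilon^{-9}$. The exponential factor in the statement absorbs the powers of $D$.

For the running time, follow the constructions of Lemmas 1 and 3 recursively. Keep duplicates in lists, and omit calls to the empty predictor. Every call then returns a non-empty list, since item (c) of Lemma 1 and the codes with $s=1$ in Lemma 3 are always present. So the recursion tree has at most $W$ leaves. The bound on the list length at least halves with each nested call, so the depth is $O(\log W)$. Apart from its recursive calls, a call only computes cells, enumerates codes, patterns or a base domain, selects subsequences, and translates vectors. This takes time polynomial in $W$, $D$, $h$ and $|\sigma|$. ∎

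Combining Propositions 1 and 3 gives the main result.

**Theorem 1 (EQ).** *There is a deterministic algorithm that, given $d$ and an equivalence oracle, learns any finite union of cubes $X\subseteq\mathbb Z^d$ using finite unions of cubes as hypotheses. If $X$ is a union of $n$ cubes whose corner coordinates have absolute value less than $2^b$, with $n,b\ge2$, its running time is at most*
$$(nb)^{O(1)}\cdot2^{O(\sqrt{d\log(nd)})}.$$

*Proof.* Suppose first that $n$ and $b$ are known. Run Algorithm 1 with the predictor of Proposition 3 for $D=2d$, $h=b+1$ and $\varepsilon=1/(2n)$. Every counterexample lies in $X$ or in the hypothesis, so its coordinates have $O(b)$ bits. By Propositions 1 and 3, the total time is polynomial in $n$, $d$, $b$ and $W$, which gives the bound.

In general, proceed in stages $k=1,2,\dots$. In stage $k$, for each $i,j\in[1,k]$, run the above algorithm from scratch for at most $2^k$ steps, with $2^i$ and $2^j$ in place of $n$ and $b$. Abandon a run if a positive counterexample has a coordinate of absolute value at least $2^{2^j}$. Any run that returns is correct, because the oracle has confirmed its output. The run with $n\le2^i<2n$ and $b\le2^j<2b$ returns once $2^k$ exceeds its running time. Stage $k$ simulates at most $k^22^k$ steps, so the bound keeps its form. ∎

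We have $\sqrt{d\log(nd)}\le\gamma d+\log(nd)/\gamma$ for every $\gamma>0$. Applying Theorem 1 to a shortest representation yields the following.

**Corollary 1.** *For every fixed $\eta\in(0,1)$, the running time on a non-empty target is at most $2^{\eta d}\,\mathrm{size}(X)^{O(1/\eta)}$. In particular, it is polynomial when $d=O(\log\mathrm{size}(X))$.*

The exponent in Theorem 1 is tight in the following sense. Hellerstein et al. [11, Section 6] prove that, for $17\le k\le\sqrt{d/(2\log d)}$, learning $d^{17}$-term DNF formulas over $d$ variables from equivalence queries with at most $2^{d/k}$ terms requires at least $d^k$ queries.

A learner for unions of cubes is also a DNF learner. A hypothesis not contained in $\{0,1\}^d$ can be refuted by one of its corners, and any other hypothesis is a DNF formula. Taking the largest admissible $k$ shows that time $2^{\Omega(\sqrt{d\log d})}$ is necessary for $n=d^{17}$ and $b=2$. Theorem 1 achieves $2^{O(\sqrt{d\log d})}$ for this $n$ and every $b\le2^{\sqrt{d\log d}}$. This lower bound concerns learners that use only equivalence queries, with unions of cubes as hypotheses.

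## 4 Extensions

The analysis of Algorithm 1 uses only that the target is a union of $n$ sets of the form $C(u)=\{v\mid\hat v\le u\}$. Other maps $v\mapsto\hat v$ give other concept classes.

### 4.1 Polyhedra with known slopes

Let $f_1,\dots,f_D$ be integer linear forms on $\mathbb Z^d$, known to the learner. A *template polyhedron* is a set $\{v\mid f_i(v)\le c_i\text{ for all }i\}$ with $c_i\in\mathbb Z\cup\{+\infty\}$. Targets and hypotheses are now finite unions of such sets. Concepts with known slopes were learned in constant dimension in [6].

**Theorem 2.** *Unions of $n$ template polyhedra, whose finite bounds satisfy $|c_i|<2^b$, can be learned deterministically with $(nb)^{O(1)}2^{O(\sqrt{D\log(nD)})}$ equivalence queries. The running time obeys the same bound, apart from reading the counterexamples and evaluating the forms on them.*

*Proof.* With $R=2^{b+1}$, redefine
$$\hat v[i]=\max\big(1,\min(R,\ f_i(v)+2^b)\big),\qquad i\in[1,D].$$
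For $1\le u[i]<R$, the condition $\hat v[i]\le u[i]$ is equivalent to $f_i(v)\le u[i]-2^b$. For $u[i]=R$ it always holds. So every $C(u)$ is a template polyhedron, and every target polyhedron is $C(\theta_j)$ for some $\theta_j\in[1,R]^D$. The proofs of Proposition 1 and Theorem 1 now apply with this $D$. Since $\hat v$ always lies in $[1,R]^D$, no run is abandoned because of a large counterexample. ∎

For example, octagons use the $2d^2$ forms $\pm v[i]$ and $\pm v[i]\pm v[j]$ with $i<j$. For their unions the bound is $(nb)^{O(1)}2^{O(d\sqrt{\log(nd)})}$.

### 4.2 Infinite cubes

Cubes with possibly infinite bounds are the template polyhedra for the $2d$ forms $\pm v[i]$.

**Corollary 2.** *Theorem 1 also holds when targets and hypotheses may contain infinite cubes. Here $b$ refers to the finite corner coordinates, and the time to read counterexamples is added.*

For this class, [14, Theorem 2] gives $n^{2d}$ iterations with subset and equivalence queries. The variant in the appendix of [14] takes $O(\mathrm{size}(X))^d$ iterations with membership queries, provided that all counterexamples are corners. Corollary 2 needs no further oracle and allows arbitrary counterexamples.

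## 5 Application to Monadic Decomposition

A *monadic decomposition* [16] of a formula $\varphi$ is an equivalent Boolean combination of formulas in one variable each. For quantifier-free integer linear arithmetic without modulo constraints, Markgraf et al. [14] observe that it suffices to write the solution set of $\varphi$ as a finite union of possibly infinite cubes. They also note that an equivalence query for a hypothesis with formula $\varphi_H$ is answered by searching for a model of
$$(\varphi\wedge\neg\varphi_H)\vee(\neg\varphi\wedge\varphi_H).$$
Using this oracle in Corollary 2 gives the following bound.

**Corollary 3.** *Suppose that $\varphi$ has $d$ variables and defines a union of $n$ possibly infinite cubes with $b$-bit finite bounds. Then a monadic decomposition of $\varphi$ in DNF can be computed with $S=(nb)^{O(1)}2^{O(\sqrt{d\log(nd)})}$ calls to a model-producing solver, each on a quantifier-free formula of size $O(|\varphi|+S)$.*

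The decomposition found has at most $S$ cubes and need not be the smallest one. We have not implemented the algorithm.

## 6 Conclusion and future work

Finite unions of integer cubes can be learned from equivalence queries alone, in time polynomial in the size of the target up to a factor subexponential in the dimension. Polynomial-time learnability thus extends from constant to logarithmic dimension, also for infinite cubes.

We see three directions for further work. The first is to lower the constants enough for an implementation. The second is to output a number of cubes close to $n$ while keeping polynomial time in logarithmic dimension. The third is to find predictors for concepts that combine intervals with modulo constraints.

## Appendix A. Proof of Lemma 2

We find a block of points below $\theta$ whose two halves have similar coordinate distributions. We then build an anchor from the first half and show that it serves the second. Below, $\mathrm{Ent}$ is Shannon entropy and $\mathrm{KL}$ is relative entropy, both in bits.

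**Choosing a block.** Take the first $\varepsilon N=2^Lm$ positions $\tau$ with $x_\tau\le\theta$. For $k\in[0,L]$, divide them in order into $2^k$ *blocks of level $k$*, all of the same cardinality. The *span* of a block is the length of the shortest interval of positions containing it.

For a block, let $M_i$ be the distribution of $x_\tau[i]$ when $\tau$ is uniform in the block. Let $e_k$ be the average of $\sum_i\mathrm{Ent}(M_i)$ over the blocks of level $k$. Since $e_0\le D\log R$ and $e_L\ge0$, some $k<L$ satisfies
$$e_k-e_{k+1}\le\frac{D\log R}L\le\frac Dt .$$
Fix this level. Its blocks have $2\mu$ elements, where $\mu=2^{L-k-1}m\ge m$.

For such a block, let $P_i$ and $P_i'$ be the distributions of the $i$-th coordinate in its first and second half. Then $M_i=(P_i+P'_i)/2$. Put
$$J=\sum_i\Big(\mathrm{Ent}(M_i)-\frac{\mathrm{Ent}(P_i)+\mathrm{Ent}(P_i')}2\Big)=\frac12\sum_i\big(\mathrm{KL}(P_i\|M_i)+\mathrm{KL}(P_i'\|M_i)\big)\ge0 .$$
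The average of $J$ over the level is $e_k-e_{k+1}\le D/t$. The blocks occupy disjoint intervals, so their average span is at most $N/2^k=2\mu/\varepsilon$. Hence some block, of span $\lambda$, satisfies $Jt/D+\lambda\varepsilon/(2\mu)\le2$. For this block,
$$\lambda\le4\mu/\varepsilon\qquad\text{and}\qquad\sum_i\mathrm{KL}(P_i'\|M_i)\le2J\le4D/t .\tag{2}$$
Let $E$ and $E'$ be its first and second half, and let $s=\min E'$. Then $E\subseteq[s-\lambda,s-1]$ and $E'\subseteq[s,s+4\mu/\varepsilon-1]$.

**Sampling the first half.** By Bertrand's postulate there is a prime $p\in[\lambda,2\lambda]$. It satisfies $q\le\mu\le p\le2N$ and $p\le8\mu/\varepsilon$. Choose $\alpha,\beta\in[0,p-1]$ uniformly and independently, and put
$$\pi_j=s-1-\big((\alpha+j\beta)\bmod p\big),\qquad j\in[0,q-1].$$
The $\pi_j$ are pairwise independent and uniform on $[s-p,s-1]$, which contains $E$. Let
$$\nu=q\mu/p\ge q\varepsilon/8=2t^2DR .$$

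For $i\in[1,D]$ and $c\in[0,R-1]$, let $Y_{i,c}$ be the number of $j$ with $\pi_j\in E$ and $x_{\pi_j}[i]>c$. Write $P_i({>}c)$ for the mass that $P_i$ gives to values above $c$. Then $Y_{i,c}$ has mean $\nu P_i({>}c)$ and variance at most $\nu$. By Chebyshev's inequality, it differs from its mean by more than $\nu/t$ with probability at most $t^2/\nu\le1/(2DR)$. So we can fix $\alpha$ and $\beta$ such that
$$|Y_{i,c}-\nu P_i({>}c)|\le\nu/t\quad\text{for all }i\text{ and }c .$$

Let $G=\{j\mid\pi_j\in E\}$. Taking $c=0$ shows that $\nu/2\le|G|\le2\nu$. Let $Q_i$ be the distribution of $x_{\pi_j}[i]$ when $j$ is uniform in $G$. Since $Q_i({>}c)=Y_{i,c}/|G|$, we get
$$P_i({>}c)\le2Q_i({>}c)+1/t\quad\text{for all }i\text{ and all }c\in[0,R],\tag{3}$$
the case $c=R$ being trivial.

**Choosing the anchor.** Draw $j_0,j_1,\dots,j_t$ uniformly and independently from $G$. In any coordinate, at most one of the $t+1$ points $x_{\pi_{j_0}},\dots,x_{\pi_{j_t}}$ is strictly larger than all the others. By symmetry, $x_{\pi_{j_0}}$ has this property with probability at most $1/(t+1)$. By averaging, we can fix $j_1,\dots,j_t\in G$ such that the join $a$ of $x_{\pi_{j_1}},\dots,x_{\pi_{j_t}}$ satisfies $\sum_iQ_i({>}a[i])\le D/t$.

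This $a$ is the anchor of the code $(s,p,\alpha,\beta,j_1,\dots,j_t)$. It is a join of points below $\theta$, so $a\le\theta$. By (3),
$$\sum_iP_i({>}a[i])\le3D/t .\tag{4}$$

**Passing to the second half.** Let $S\subseteq[1,R]$ and let $z$ have distribution $P_i'$. Jensen's inequality gives
$$P_i'(S)-\mathrm{KL}(P_i'\|M_i)=\mathbb E\log\frac{2^{\mathbf 1_S(z)}M_i(z)}{P_i'(z)}\le\log\big(1+M_i(S)\big)\le\frac32M_i(S).$$
Substituting $M_i=(P_i+P_i')/2$ and rearranging,
$$P_i'(S)\le3P_i(S)+4\,\mathrm{KL}(P_i'\|M_i).$$
Apply this with $S=[a[i]+1,R]$ and sum over $i$. By (2) and (4),
$$\frac1\mu\sum_{\tau\in E'}|\mathrm{Exc}(x_\tau,a)|=\sum_iP_i'({>}a[i])\le\frac{9D}t+\frac{16D}t=\frac{25D}t .$$
By Markov's inequality, at least $\mu/2$ positions $\tau\in E'$ satisfy $|\mathrm{Exc}(x_\tau,a)|\le50D/t$. They all lie in $[s,s+4\mu/\varepsilon-1]$ and satisfy $x_\tau\le\theta$. ∎
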